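\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}

\title{A Rounding Proof of the Spectral Support Theorem\\ for Quantile Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A committee whose members each judge a risky payoff by one quantile may seek a compromise by averaging quantiles against a probability measure on $[0,1]$. For finitely many members with levels in $(0,1)$, and for bounded payoffs on an atomless probability space, \citet{Nguyen2026} showed that such a rule is weakly Paretian exactly when the measure is concentrated on the members' levels. It is strongly Paretian exactly when each of these levels also has positive mass. We give a simpler proof of the full theorem. Rounding a uniform payoff upward to a finite grid preserves its quantiles at the grid levels and strictly raises all the others. Both necessity statements follow from this observation, with no perturbation argument and no realization lemma for quantile curves.
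\end{abstract}

\section{Introduction}
\label{sec:introduction}

The members of an investment board can agree on the distribution of a payoff and still disagree about its merit. One trustee asks what the fund earns in a bad year, another what it earns in an ordinary year. Quantile preferences describe each trustee by a level $\tau_i\in(0,1)$: she ranks payoffs $X$ by the quantile $Q_{\tau_i}[X]$.

The board needs a common criterion. A spectral rule supplies one by fixing a probability measure $\mu$ on $[0,1]$ and setting
\[
  W_\mu(X)=\int_{[0,1]}Q_u[X]\,d\mu(u).
\]
Which measures make this rule respect unanimity? The main theorem of \citet[Theorem~2]{Nguyen2026} answers the question for a finite board that compares all bounded payoffs on an atomless probability space. Write $T=\{\tau_1,\dots,\tau_n\}$. The weakly Paretian rules are those with $\mu(T)=1$, and the strongly Paretian rules are those that also charge every point of $T$.

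The work lies in necessity, which the original proof obtains by deforming the quantile curve $u\mapsto u$. It introduces the polynomials
\[
  h(u)=-\prod_{\tau\in T}(u-\tau)^2,
  \qquad
  h_\beta(u)=\prod_{\tau\in T\setminus\{\beta\}}(u-\tau)^2
  \quad(\beta\in T),
\]
and treats three cases with the perturbations $\varepsilon h$, $\varepsilon(h+ah_\beta)$ and $\varepsilon h_\beta$. Each time, $\varepsilon$ must be small enough to keep the curve increasing, so that a realization lemma can turn it into a random variable. In the second case, $a$ must also be small enough to preserve the sign of an integral.

Our contribution is a proof that needs none of these steps. Take a uniform payoff $U$ and a finite set $S\subset(0,1)$. Round $U$ up to the next point of $S$, paying $2$ if there is no such point. The result is a lottery with finitely many prizes, so its quantiles can be read from the definition. They equal those of $U$ on $S$ and are larger everywhere else. An individual is therefore indifferent to the rounding exactly when her level is in $S$, and society is indifferent exactly when $\mu(S)=1$. The choice $S=T$ gives the support condition, and deleting one point from $T$ gives positive mass at that point.

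The argument covers every spectrum, including those with atoms at $0$ or $1$. It also shows that, for a spectral rule, one explicit comparison decides weak Pareto and $|T|+1$ comparisons decide strong Pareto.

Section~\ref{sec:setup} sets up the model and defines the rounded payoff. Section~\ref{sec:results} states the theorem and the resulting test, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\subsection{Related literature}

Three lines of work bear on this paper. The first concerns quantile preferences, proposed by \citet{Manski1988} and studied axiomatically by \citet{Chambers2009}, \citet{Rostek2010} and \citet{deCastroGalvao2022}. The closest work is \citet{Nguyen2026}, which contains the model, the theorem, and the only earlier proof of it that we know. We keep the short sufficiency argument of that proof. We also keep its idea of comparing a uniform payoff with one that has the same quantiles at all represented levels, or at all but one. What changes is that a single explicit construction supplies all the comparisons.

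The second line begins with the aggregation theorem of \citet{Harsanyi1955}; see \citet{Weymark1993} and \citet{DeMeyerMongin1995} for versions under different Pareto conditions. Individual and social evaluations here are linear in the quantile function, so affine aggregation offers another route to the support theorem. That route calls for a convex separation argument, followed by a proof that $W_\mu$ determines $\mu$. We use neither.

The third line supplies the objects we work with. Weighted averages of quantiles appear in the dual theory of \citet{Yaari1987} and in the spectral risk measures of \citet{Acerbi2002}. The rounded uniform variable is familiar in statistics. With top prize $1$ in place of $2$, it has the null distribution of a discrete $p$-value, which is well known to dominate the uniform distribution stochastically (see, for example, \citealp{RubinDelanchy2019}). Lemma~\ref{lem:rounding} is this fact in quantile form, together with its equality case.

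\section{Quantile model}
\label{sec:setup}

\subsection{Quantile function}

An \emph{act} is a bounded real random variable on a fixed atomless probability space $(\Omega,\mathcal F,\Prob)$, and $\X=L^\infty$ denotes the set of acts. The quantiles of $X\in\X$ are
\[
  Q_u[X]=\inf\{x\in\R:\Prob(X\le x)\ge u\}\quad(0<u\le1),
  \qquad
  Q_0[X]=\operatorname*{ess\,inf}X.
\]
Being atomless, the space carries an act $U$ that is uniform on $(0,1)$. By the definition, $Q_u[U+c]=u+c$ for all $u\in[0,1]$ and $c\in\R$.

For a finite, possibly empty, set $S\subset(0,1)$, define the \emph{rounded act}
\[
  U_S=\min\bigl\{s\in S\cup\{2\}:s\ge U\bigr\}.
\]
For example, if $S=\{0.1,0.5\}$, then $U_S$ pays $0.1$, $0.5$ and $2$ with probabilities $0.1$, $0.4$ and $0.5$. The top prize exceeds $1$ so that rounding also raises the quantile at level $1$.

\begin{lemma}[Rounding]
\label{lem:rounding}
Let $S\subset(0,1)$ be finite and let $u\in[0,1]$. Then $Q_u[U_S]\ge Q_u[U]$, with equality if and only if $u\in S$.
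\end{lemma}

\subsection{Quantile preferences and social aggregation}

Society consists of individuals $i=1,\dots,n$, where $n\ge1$, with levels $\tau_i\in(0,1)$ that need not be distinct. Their preferences are given by
\[
  X\succsim_iY
  \quad\Longleftrightarrow\quad
  Q_{\tau_i}[X]\ge Q_{\tau_i}[Y].
\]
We fix the profile $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ and call $T=\{\tau_1,\dots,\tau_n\}$ the set of \emph{represented levels}.

A \emph{social spectrum} is any Borel probability measure $\mu$ on $[0,1]$. Its \emph{spectral aggregation} is $W_\mu(X)=\int_{[0,1]}Q_u[X]\,d\mu(u)$. The integrand is bounded and monotone, so $W_\mu$ is well defined on all of $\X$.

\section{Aggregation results}
\label{sec:results}

We use the two unanimity conditions of \citet[Definition~1]{Nguyen2026}.

\begin{definition}[Weak and strong Pareto]
A map $W:\X\to\R$ satisfies \textbf{weak Pareto} at $\boldsymbol\tau$ if $W(X)\ge W(Y)$ for all acts such that $X\succsim_iY$ for every $i$. It satisfies \textbf{strong Pareto} at $\boldsymbol\tau$ if $W(X)>W(Y)$ for all acts such that $X\succsim_iY$ for every $i$ and $X\succ_iY$ for some $i$.
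\end{definition}

As worded, strong Pareto says nothing about pairs of acts between which everyone is indifferent. Our proof therefore does not assume that it includes weak Pareto.

\subsection{Spectral Pareto support}

\begin{theorem}[Spectral Pareto support; \citealp{Nguyen2026}]
\label{thm:support}
For every profile $\boldsymbol\tau\in(0,1)^n$ and every Borel probability measure $\mu$ on $[0,1]$, the rule $W_\mu$ on $\X$ satisfies
\begin{enumerate}[label=(\roman*)]
  \item weak Pareto at $\boldsymbol\tau$ if and only if $\mu(T)=1$;
  \item strong Pareto at $\boldsymbol\tau$ if and only if $\mu(T)=1$ and $\mu(\{\alpha\})>0$ for every $\alpha\in T$.
\end{enumerate}
\end{theorem}

The proof has a direct economic reading. Replacing $U$ by $U_T$ benefits nobody, yet a society with $\mu(T)<1$ would pay for the replacement. Replacing $U$ by $U_{T\setminus\{\alpha\}}$ benefits exactly the individuals at level $\alpha$, and a society with $\mu(T)=1$ registers their gain only if it puts mass on $\alpha$.

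\subsection{Consequences of rounding}

The rounded acts depend only on the profile. The same few comparisons thus test every spectrum.

\begin{corollary}
\label{cor:test}
In the setting of Theorem~\ref{thm:support}, $W_\mu$ satisfies weak Pareto if and only if $W_\mu(U_T)=W_\mu(U)$. It satisfies strong Pareto if and only if
\[
  W_\mu(U_T)=W_\mu(U)<W_\mu(U_{T\setminus\{\alpha\}})
  \qquad\forall\alpha\in T.
\]
\end{corollary}

For instance, let $T=\{0.1,0.5\}$ and let $\mu$ be Lebesgue measure, so that $W_\mu$ is expected value. Every member is indifferent between $U$ and $U_T$, while society values them at $0.5$ and $1.21$.

\section{Conclusion and further research}
\label{sec:conclusion}

The necessity half of the support theorem comes down to asking who gains when a uniform payoff is rounded upward. Once this is answered level by level, one integration answers it for society.

The argument uses the fact that finite lotteries are admissible acts, as they are on the theorem's domain $L^\infty$. On smaller domains the conclusion itself can change, as the local benchmark-affine results of \citet[Section~4]{Nguyen2026} show. A natural next step is to characterize the restricted domains on which unanimity still forces $\mu(T)=1$.

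\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rounding}}

\begin{proof}
The values of $U_S$ are the points $s\in S\cup\{2\}$, and each has positive probability. Hence, for every $u\in[0,1]$, including $u=0$, the quantile $Q_u[U_S]$ is the least such $s$ with $\Prob(U_S\le s)\ge u$. At these points $\Prob(U_S\le s)=\Prob(U\le s)=\min\{s,1\}$, so
\[
  Q_u[U_S]=\min\bigl\{s\in S\cup\{2\}:s\ge u\bigr\}.
\]
This is at least $u=Q_u[U]$, and it equals $u$ exactly when $u\in S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:support}}

\begin{proof}
\emph{Sufficiency.} If $\mu(T)=1$, then $W_\mu(X)=\sum_{\alpha\in T}\mu(\{\alpha\})Q_\alpha[X]$. Nonnegative weights give weak Pareto, and positive weights give strong Pareto.

\medskip
\emph{Necessity.} A nonnegative function has integral zero exactly when it vanishes almost everywhere. So Lemma~\ref{lem:rounding} gives, for every $S\subseteq T$,
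\begin{equation}
\label{eq:gain}
  W_\mu(U_S)\ge W_\mu(U),
  \quad\text{with equality if and only if }\mu(S)=1.
\end{equation}

(i) By Lemma~\ref{lem:rounding}, everyone is indifferent between $U$ and $U_T$. Weak Pareto gives $W_\mu(U)\ge W_\mu(U_T)$, so $\mu(T)=1$ by \eqref{eq:gain}.

(ii) Assume strong Pareto and put $c=W_\mu(U_T)-W_\mu(U)\ge0$. If $c>0$, everyone strictly prefers $U+c$ to $U_T$ although $W_\mu(U+c)=W_\mu(U_T)$, a contradiction. Thus $c=0$, and $\mu(T)=1$ by \eqref{eq:gain}.

Now let $\alpha\in T$ and $S=T\setminus\{\alpha\}$. By Lemma~\ref{lem:rounding}, everyone weakly prefers $U_S$ to $U$, and those at level $\alpha$ do so strictly. Hence $W_\mu(U_S)>W_\mu(U)$, and \eqref{eq:gain} yields $\mu(\{\alpha\})=1-\mu(S)>0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:test}}

\begin{proof}
By \eqref{eq:gain}, the equality in the corollary says that $\mu(T)=1$, and the strict inequality says that $\mu(T\setminus\{\alpha\})<1$. Given the former, the latter is equivalent to $\mu(\{\alpha\})>0$. Theorem~\ref{thm:support} now applies.
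\end{proof}

\end{document}
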